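# A short proof that nonredundant k-term monotone DNF is learnable via queries

Claude

*Autonomous unpublished manuscript*

**概要:** 谷 (1991) の主定理によれば, 非冗長な $k$ 項単調 DNF 論理式は, 仮説が正しいという通知を受けることなく多項式時間で同定できる. 本稿はこの定理に短い証明を与える. 使う操作は「式が真のままなら変数を一つ 0 にする」ことだけである. これを予め定めた $n^{k-1}$ 通りの順序で行うと, 結果の全体がちょうど項の全体になる.

**Abstract:** Tani (1991) showed that nonredundant $k$-term monotone DNF formulas can be identified in polynomial time by a learner that is never told it is right. We give a short proof with a single operation: set a variable to 0 if the formula stays true. Applied in $n^{k-1}$ orders fixed in advance, it yields every term and nothing else.

## 1 Introduction

An equivalence query either confirms a hypothesis or refutes it with a counterexample. To study learning without confirmation, Tani [6] introduced *successful counterexample queries* (SCEX), which may be asked only about wrong hypotheses. The main result of [6], Theorem 3.2, concerns the class $k$tMDNF of nonredundant monotone DNF formulas with $k$ terms. It states that for each $k\ge1$ this class is polynomial time learnable using membership queries and SCEX.

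The proof in [6] runs Angluin's algorithm for monotone DNF [4] for exactly $k$ rounds. Each round shrinks a counterexample to a new prime implicant by greedy deletion, a step due to Valiant [7]. The theorem also follows from later work on membership queries alone. Abasi, Bshouty and Mazzawi [1, Algorithm I] keep Angluin's loop and find the counterexamples by exhaustive search. In [2, Section 3] they decode candidate terms from two cover-free families and then discard the spurious candidates. See also [5] for monotone term decision lists.

In this paper we show that greedy deletion suffices by itself. Its result is always a term, and the first $k-1$ deletions are enough to decide which term. The learner therefore tries every choice of these $k-1$ deletions. It maintains no hypothesis, needs no stopping argument, and produces no spurious candidate.

Both ingredients have precedents. Greedy deletion comes from [4, 7]. Separating a term from the others by one literal of each is used in [1, 2] and goes back at least to [3]. Our contribution is the shorter proof obtained by combining them directly. We claim neither a new learnable class nor a faster algorithm.

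## 2 Preliminaries

### 2.1 Representation Classes

Let $V=\{x_1,\dots,x_n\}$. We identify a monotone term with its set of variables, and an assignment in $\{0,1\}^n$ with the set of variables it makes 1. A set $X\subseteq V$ is *true* for a monotone DNF formula if it contains a term of the formula. The true sets, read as strings of length $n$, form the concept represented by the formula.

The formula is *nonredundant* if no term contains another, or equivalently, if no term can be dropped. Its terms are then its minimal true sets. We write $R_k$ for the nonredundant monotone DNF formulas with exactly $k$ terms. This is the representation language of $k$tMDNF.

In [6] the encoding is left open and time is estimated in terms of $n$. For definiteness we encode a formula $r$ by the incidence vectors of its terms. Theorem 3.2 needs only that $n$ be polynomially bounded in $|r|$.[^1]

[^1]: If an encoding is too succinct for this, begin as in [6] with one SCEX on the empty formula. The answer has length $n$, so time polynomial in $n$ is again permitted.

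### 2.2 Learnability

A *membership query* asks whether a string belongs to the unknown concept. A learner is a deterministic algorithm that receives $0^{|r|}$ for an unknown $r\in R_k$, asks queries, and outputs an equivalent member of $R_k$. It runs in *polynomial time* if the time used is always bounded by a polynomial in $|r|$ and the length of the longest counterexample received so far. Each $k$ defines its own class, so the learner and the polynomial may depend on $k$.

We may assume that the learner knows $n$, since $1^n$ is the only one of the strings $1,11,111,\dots$ that belongs to the concept.

## 3 Learning from membership and successful counterexample queries

### 3.1 Two readings of SCEX

Given a hypothesis, SCEX returns a string on which it disagrees with the target. If there is no such string, the answer is *fail*. A learner *using membership queries and SCEX* must never receive *fail*.

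The definition in [6] takes hypotheses from the class being learned, here $R_k$. We call this the *strict* reading. The algorithm in [6] submits formulas with fewer than $k$ terms, so it needs a *liberal* reading that admits these as well. Our proof is valid under both.

Our learner asks $O(n^k)$ queries. The next proposition shows that under the definition as stated, the exponent has to grow with $k$. It is not used in the proof of the main theorem. The family of formulas is taken from the membership query lower bound in [1, Section 3.2].

**Proposition 3.1** *Let $k\ge3$, $b\ge2$ and $n=(k-1)b$. Under the strict reading, a learner for $k$tMDNF using membership queries and SCEX needs at least $b^{k-1}-1$ queries in the worst case on $n$ variables.*

**Proof.** Split $V$ into $k-1$ blocks of size $b$, and let $g$ be the formula whose terms are the blocks. There are $b^{k-1}$ sets $Y$ that omit exactly one variable of each block. Let $f_Y$ be $g$ with the extra term $Y$. Since $Y$ contains no block and meets at least two, $f_Y\in R_k$. Every proper superset of $Y$ contains a block, so $f_Y$ and $g$ differ only at $Y$.

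Answer all queries as if the target were $g$. A counterexample always exists, because a hypothesis has $k$ minimal true sets and $g$ has $k-1$. Each answer concerns one string, so it is valid for all but at most one of the $f_Y$. These formulas all have the same length. After fewer than $b^{k-1}-1$ queries, two of them are therefore still possible, and the learner cannot halt. □

### 3.2 Greedy deletion finds every term

We now prove the main theorem of [6].

**Theorem 3.2** *For every $k\ge1$, the class $k$tMDNF can be learned in polynomial time with membership queries and SCEX. Given $n$, it is enough to ask $n^{k-1}(n+k-1)$ membership queries and no SCEX.*

> **For each** $(u_1,\dots,u_{k-1})\in V^{k-1}$ **do**
> &emsp; $X:=V$;
> &emsp; **For** $v=u_1,\dots,u_{k-1},x_1,\dots,x_n$ **do**
> &emsp;&emsp; **If** $X-\{v\}$ is true **then** $X:=X-\{v\}$;
> &emsp; record $X$;
> output the formula whose terms are the distinct recorded sets

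Figure 1: The algorithm for learning $k$tMDNF. For $k=1$ the outer loop runs once, with the empty tuple.

**Proof.** We show that the sets recorded in Figure 1 are exactly the terms of the target.

*Every recorded set is a term.* The set $X$ is always true, so its final value contains a term $T$. As $X$ only shrinks, it contained $T$ throughout. Hence each variable outside $T$ was deleted when it was tried, and the final value is $T$.

*Every term $T$ is recorded.* By nonredundancy, each of the other $k-1$ terms has a variable outside $T$. Take these as $u_1,\dots,u_{k-1}$. Their deletions all succeed, because they leave $T$ intact. No other term survives them, so the term recorded is $T$.

The algorithm makes $n^{k-1}$ passes of $n+k-1$ queries each, so it runs in polynomial time. It asks no SCEX, so it never receives *fail*. □

Of the argument in [6], only the deletion step remains. That argument also needs the following facts:

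1. The hypothesis always implies the target, so that counterexamples are positive.
2. Each prime implicant found is new.
3. The target has exactly $k$ prime implicants, so that a counterexample exists in each of the $k$ rounds and none exists afterwards.

The choice of $u_1,\dots,u_{k-1}$ replaces all three. It also replaces the counterexample search of [1] and the lemma that justifies it. Compared with [2], there is no cover-free family, no decoding rule, no case analysis of spurious candidates and no pruning.

**Remark.** Under the liberal reading, the query bound of [6] is recovered by letting SCEX choose the initial deletions. This is Angluin's loop again, and we claim no simplification of it. Suppose fewer than $k$ terms are known. Their disjunction implies the target and is false on each missing term. So SCEX returns a true set $Y$ containing no known term. Run one pass that tries the variables of $V-Y$ first and those of $Y$ next. All of $V-Y$ is deleted, and by the first half of the proof the result is a term. It lies inside $Y$, so it is new. In total this takes $k$ SCEX and $kn$ membership queries.

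## 4 Detectability

A class is *polynomial time detectable* [6] if the following can be decided in time polynomial in $|r|$: given a representation $r$ and membership queries for a concept $c$ of the class, does $r$ represent $c$? The next statement appears without proof as Proposition 4.5 of [6].

**Proposition 4.1** *For every $k\ge1$, the class $k$tMDNF can be detected in polynomial time.*

**Proof.** Let $r$ have $n$ variables. If $1^n\notin c$, answer "incorrect". Otherwise $c$ also has $n$ variables, and Figure 1 finds its terms. A nonredundant formula has its minimal true sets as terms, so $r$ represents $c$ exactly when the two sets of terms coincide. □

## 5 Concluding remarks

The proof of Theorem 3.2 uses $k$ only as an upper bound. If the target has between 2 and $k$ terms, fill the tuple by repeating an entry. If it has one term, any tuple will do. The stopping rule of [6], in contrast, relies on the exact number of terms.

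For fixed $k$ and the encodings of Section 2.1, neither role of equivalence queries is needed for $k$tMDNF. What counterexamples can add is a time bound polynomial in $n$ and $k$ together. By Proposition 3.1 with $b=2$, they can do so only if hypotheses outside $R_k$ are admitted.
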